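# A Short Proof that Convergence of Subdifferentials and Convergence of Slopes are Equivalent under a Compactness Type Assumption

Claude

*Autonomous unpublished manuscript*

Let $f$ and $f_k$, $k\in\mathbb N$, be lower semicontinuous proper convex functions on a Banach space. Assume that $f$ is bounded below and that $\{f_k\}$ satisfies the compactness type assumption of Pérez-Aros, Thibault and Zagrodny. For separable spaces, these authors proved that three properties are equivalent: bounded mixed convergence of $\partial f_k$ to $\partial f$, Painlevé-Kuratowski convergence of $\partial f_k$ to $\partial f$, and epiconvergence of the slopes of $f_k$ to the slope of $f$. We give a short, self-contained proof based on Ekeland's principle and a limit along an ultrafilter. The proof does not require separability.

**Keywords:** Convex function, slope, subdifferential, epiconvergence, bounded mixed convergence, compactness type assumption, ultrafilter.

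**2020 Mathematics Subject Classification:** Primary 49J52; secondary: 47H05, 58E30.

## 1. Introduction

By a theorem of Attouch [2], graph convergence of subdifferentials characterizes, up to a normalization, the Mosco convergence of lower semicontinuous (lsc) proper convex functions on a reflexive space. If such a function is bounded below, its slope alone determines it up to a constant, see [3, 8, 15, 6]. One may therefore ask whether convergence of slopes forces convergence of subdifferentials. Daniilidis, Salas and Tapia-García [4] showed that it does in Euclidean spaces, when the limit function is bounded below. Pérez-Aros, Thibault and Zagrodny [10] gave counterexamples in infinite dimensions and introduced a compactness type assumption (CTA), related to a condition in [1]. Their main result [10, Theorem 7.7] concerns a separable Banach space, a sequence satisfying (CTA), and an lsc proper convex limit function bounded below. It states that bounded mixed convergence of the subdifferentials, their Painlevé-Kuratowski convergence and epiconvergence of the slopes are then equivalent.

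The proof in [10] first derives a selection theorem for bounded mixed convergence from Zarankiewicz's theorem, by a diagonal procedure which needs separability. It then shows that bounded mixed lower limits are strong lower limits, and separately that nonempty limits are maximal cyclically monotone. Rockafellar's characterization of subdifferentials turns the limit operator into a function, and the slope determination theorem identifies this function. That theorem and an approximate "perfect square" property of subdifferentials are quoted from other papers.

Our proof reduces all three convergences to the single inclusion $\partial f\subset\operatorname{Li}\partial f_k$. To obtain this inclusion, we fix an ultrafilter and write down a limit function $g$ directly, as a supremum of limits of supporting affine functions of the $f_k$. One application of (CTA) shows that every point of $\partial g$ is a strong limit, along the ultrafilter, of points of $\partial f_k$. It then remains to check that $\partial f\subset\partial g$. No selection theorem and no cyclic monotonicity are needed, and separability plays no role. The perfect square property and slope determination are proved here as well, so only textbook facts are quoted.

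Several ideas are borrowed. The plan of identifying a limit through its slope, the way (CTA) is combined with monotonicity, and the routine Proposition 4.1 come from [10]. Lemma 2.2 is a sequential form of a known estimate [16, Corollary 3.4], and its use for maximal monotonicity is in the spirit of [7, 14]. Lemma 2.4 is due to Thibault and Zagrodny [15]; the descent sequences in its proof appear in [15], [6] and [10, Proposition 5.1]. The formula for $g$ is modelled on Rockafellar's construction [12], and limits of values along sequences with bounded slopes are used in [4]. Ultrafilters are a standard substitute for subsequences. Our contribution is the short argument obtained by combining these tools, together with the removal of separability. Asplund spaces are treated under compactness conditions in [9]. We know that paper only through its abstract and its description in [10], and we claim no novelty for the statement in that class of spaces.

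Section 2 contains the definitions and the two consequences of Ekeland's principle just mentioned. The function $g$ is constructed in Section 3. Section 4 recalls (CTA) and ends with the main result, Theorem 4.3.

## 2. Notions and preliminary results

In what follows $(E,\|\cdot\|)$ is a real Banach space with dual $(E^*,\|\cdot\|_*)$, and $\Gamma_0(E)$ is the set of lsc proper convex functions $E\to\mathbb R\cup\{+\infty\}$. The product $E\times E^*$ is normed by $(\|x\|^2+\|x^*\|_*^2)^{1/2}$. Convergence refers to the norm unless weak\* is specified.

### 2.1. Convergence of sets

For nonempty subsets $S_k$ of a metric space with distance $d$, put

$$\operatorname{Li}S_k:=\{p\mid \lim_{k\to\infty} d(p,S_k)=0\},\qquad \operatorname{Ls}S_k:=\{p\mid \liminf_{k\to\infty} d(p,S_k)=0\}.$$

Painlevé-Kuratowski convergence $S_k\xrightarrow{P.K.}S$ means that $\operatorname{Li}S_k=S=\operatorname{Ls}S_k$.

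For nonempty sets $S_k\subset E\times E^*$, two further limits are defined in [10, Definition 4.7].

- $(a,a^*)\in\mathcal A_i(\{S_k\})$ if there are $(a_k,a_k^*)\in S_k$ such that $a_k\to a$ and $a_k^*\to a^*$ weak\*.
- $(a,a^*)\in\mathcal A_s(\{S_k\})$ if there are an increasing $j:\mathbb N\to\mathbb N$ and $(a_k,a_k^*)\in S_{j(k)}$ such that $a_k\to a$, the sequence $\{a_k^*\}$ is bounded, and $a^*$ is one of its weak\* cluster points.

In [10] the first definition asks that $a^*$ be the only weak\* cluster point of every subsequence of $\{a_k^*\}$. This is the same as weak\* convergence, since a subsequence which avoids a neighborhood of $a^*$ cannot cluster at $a^*$.

*Bounded mixed convergence* $S_k\xrightarrow{b\mu}S$ means that $\mathcal A_i(\{S_k\})=S=\mathcal A_s(\{S_k\})$. Weak\* convergent sequences are bounded by the Banach-Steinhaus theorem, so

$$\operatorname{Li}S_k\subset\mathcal A_i(\{S_k\})\subset\mathcal A_s(\{S_k\}),\qquad \operatorname{Li}S_k\subset\operatorname{Ls}S_k\subset\mathcal A_s(\{S_k\}).\tag{1}$$

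### 2.2. Epiconvergence

For proper functions on $E$, the notation $\varphi_k\xrightarrow{e}\varphi$ stands for $\operatorname{epi}\varphi_k\xrightarrow{P.K.}\operatorname{epi}\varphi$. Equivalently, at each $x\in E$,

$$\liminf_{k\to\infty}\varphi_k(x_k)\ge\varphi(x)\quad\text{whenever }x_k\to x,\tag{2}$$

$$\limsup_{k\to\infty}\varphi_k(x_k)\le\varphi(x)\quad\text{for at least one sequence }x_k\to x.\tag{3}$$

### 2.3. Subdifferential and slope

Let $h\in\Gamma_0(E)$. We identify $\partial h$ with its graph, that is, with the set of pairs $(x,x^*)$ such that $h(y)\ge h(x)+\langle x^*,y-x\rangle$ for all $y\in E$. This set is monotone and norm closed, and it is nonempty [11, Theorem 3.17]. The *slope* of $h$ is

$$s_h(x):=\inf\{\|x^*\|_*\mid x^*\in\partial h(x)\},\qquad \inf\emptyset:=+\infty .$$

When $s_h(x)$ is finite, the infimum is attained by the Banach-Alaoglu theorem, and

$$h(x)-h(y)\le s_h(x)\|x-y\|\quad\text{for all }y\in E.\tag{4}$$

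We use the sum rule $\partial(h+p)(x)=\partial h(x)+\partial p(x)$, valid for every continuous convex $p:E\to\mathbb R$ [11, Theorem 3.16]. Recall also that each subgradient $p^*$ of $\frac12\|\cdot\|^2$ at $u$ satisfies $\|p^*\|_*=\|u\|$ and $\langle p^*,u\rangle=\|u\|^2$.

**Lemma 2.1.** *Let $h\in\Gamma_0(E)$ be bounded below, let $h(u)<+\infty$ and let $t>0$. Then some $v\in E$ satisfies*

$$t\|u-v\|\le h(u)-h(v)\quad\text{and}\quad s_h(v)\le t.$$

*Proof.* Ekeland's principle [5, 11] gives a point $v$ which satisfies the first inequality and minimizes $h+t\|\cdot-v\|$. The sum rule gives the second inequality. $\square$

**Lemma 2.2.** *Let $f_k\in\Gamma_0(E)$, and assume that there is a bounded sequence $(z_k,z_k^*)\in\partial f_k$. Then for each $(x,x^*)\in E\times E^*$ there is a bounded sequence $(b_k,b_k^*)\in\partial f_k$ such that*

$$\|b_k-x\|^2+\|b_k^*-x^*\|_*^2+2\langle b_k^*-x^*,b_k-x\rangle\longrightarrow0.\tag{5}$$

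*Proof.* Put $h_k:=f_k-x^*+\frac12\|\cdot-x\|^2$, and let $C>0$ bound all the numbers $\|z_k-x\|$ and $\|z_k^*-x^*\|_*$. For $u\in E$ and $r:=\|u-x\|$, the subgradient inequality at $z_k$ gives

$$h_k(u)-h_k(z_k)\ge-C(r+C)+\tfrac12r^2-\tfrac12C^2=\tfrac12(r+C)(r-3C).$$

So $h_k$ is bounded below, and Lemma 2.1 provides $b_k$ with $h_k(b_k)\le h_k(z_k)$ and $s_{h_k}(b_k)\le1/k$. By the displayed inequality, $r_k:=\|b_k-x\|\le3C$.

By the sum rule, there are $b_k^*\in\partial f_k(b_k)$ and a subgradient $p_k^*$ of $\frac12\|\cdot\|^2$ at $b_k-x$ such that $\|b_k^*-x^*+p_k^*\|_*\le1/k$. Hence

$$\|b_k^*-x^*\|_*\le r_k+1/k,\qquad \langle b_k^*-x^*,b_k-x\rangle\le-r_k^2+r_k/k .$$

Thus $\{b_k^*\}$ is bounded, and the expression in (5), which is always nonnegative, is at most $4r_k/k+1/k^2$. $\square$

The maximal monotonicity of subdifferentials [13] follows at once.

**Corollary 2.3.** *Let $h\in\Gamma_0(E)$ and $(x,x^*)\in E\times E^*$. If $\langle y^*-x^*,y-x\rangle\ge0$ for all $(y,y^*)\in\partial h$, then $(x,x^*)\in\partial h$.*

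*Proof.* Apply Lemma 2.2 with $f_k:=h$. The last term in (5) is nonnegative, so $(b_k,b_k^*)\to(x,x^*)$. The set $\partial h$ is closed. $\square$

### 2.4. Slope determination

**Lemma 2.4.** *Let $f,g\in\Gamma_0(E)$, with $f$ bounded below. If $s_f=s_g$, then $\partial f=\partial g$.*

*Proof.* Let $D$ be the nonempty set on which $s_f=s_g$ is finite. Fix $x_0\in D$, $y\in\operatorname{dom}g$, $\lambda\in(0,1)$ and $t_0>s_f(x_0)$, and put $t_n:=\lambda^nt_0$. Repeated use of Lemma 2.1 gives points $x_n$ with

$$t_{n+1}\|x_n-x_{n+1}\|\le f(x_n)-f(x_{n+1}),\qquad s_f(x_n)\le t_n\qquad(n\ge0).\tag{6}$$

Since $s_g(x_n)\le t_n$, it follows from (4) and (6) that

$$g(x_n)-g(x_{n+1})\le\lambda^{-1}\big(f(x_n)-f(x_{n+1})\big),\qquad g(x_n)-g(y)\le t_n\|x_n-y\|.$$

Summation yields

$$g(x_0)-g(y)\le\lambda^{-1}\big(f(x_0)-\inf f\big)+t_n\|x_n-y\|.\tag{7}$$

The last term tends to $0$. Indeed, $\{t_n\}$ decreases, so for $n>m$ the triangle inequality and (6) give

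$$t_n\|x_n-y\|\le t_n\|x_m-y\|+f(x_m)-f(x_n).$$

The sequence $\{f(x_n)\}$ is nonincreasing and bounded below, hence convergent, so it suffices to let $n\to\infty$ and then $m\to\infty$.

Letting $n\to\infty$ and then $\lambda\to1$ in (7), we find that $g$ is bounded below and that $g-\inf g\le f-\inf f$ on $D$. The roles of $f$ and $g$ can now be exchanged, so $f-g$ is constant on $D$. For $(x,x^*)\in\partial f$ and $(y,y^*)\in\partial g$ we therefore have

$$\langle x^*,y-x\rangle\le f(y)-f(x)=g(y)-g(x)\le\langle y^*,y-x\rangle .$$

Corollary 2.3, applied to $f$ and to $g$, gives $\partial f=\partial g$. $\square$

## 3. Limits along an ultrafilter

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Every sequence in a compact Hausdorff space has a limit along $\mathcal U$, denoted by $\lim_{\mathcal U}$. This limit is a cluster point of the sequence, so it is the usual limit when the latter exists. In particular, a bounded sequence $\{a_k^*\}$ in $E^*$ has a weak\* limit $a^*$ along $\mathcal U$, and $\|a^*\|_*\le\limsup_k\|a_k^*\|_*$. If moreover $\lim_{\mathcal U}c_k=c$ in the norm of $E$, then

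$$\lim\nolimits_{\mathcal U}\langle a_k^*,c_k\rangle=\langle a^*,c\rangle,\tag{8}$$

because $|\langle a_k^*,c_k-c\rangle|\le\|c_k-c\|\sup_i\|a_i^*\|_*$.

Given $f_k\in\Gamma_0(E)$, call a sequence $(a_k,a_k^*)\in\partial f_k$ *admissible* if it is bounded and $a:=\lim_{\mathcal U}a_k$ exists in norm. Its *limit* is the pair $(a,a^*)$, where $a^*$ is the weak\* limit of $\{a_k^*\}$ along $\mathcal U$.

**Lemma 3.1.** *Let $f_k\in\Gamma_0(E)$, and assume that an admissible sequence exists. Then there is $g\in\Gamma_0(E)$ such that $\partial g$ contains the limit of every admissible sequence.*

*Proof.* Fix an admissible sequence $\{(z_k,z_k^*)\}$. Adding constants to the $f_k$, we may assume that $f_k(z_k)=0$. Any admissible sequence $\{(a_k,a_k^*)\}$ satisfies

$$\langle z_k^*,a_k-z_k\rangle\le f_k(a_k)\le\langle a_k^*,a_k-z_k\rangle,$$

so $\alpha:=\lim_{\mathcal U}f_k(a_k)$ exists in $\mathbb R$. Let $T$ be the nonempty set of all triples $(a,a^*,\alpha)$ obtained in this way, and define the lsc convex function

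$$g(y):=\sup\{\alpha+\langle a^*,y-a\rangle\mid(a,a^*,\alpha)\in T\}.$$

Take $(a,a^*,\alpha)$ and $(c,c^*,\gamma)$ in $T$. The corresponding sequences satisfy $f_k(a_k)+\langle a_k^*,c_k-a_k\rangle\le f_k(c_k)$, and (8) gives $\alpha+\langle a^*,c-a\rangle\le\gamma$. Equality holds when the two triples coincide, so $g(c)=\gamma$. Thus $g$ is proper, and its definition gives $g(y)\ge g(c)+\langle c^*,y-c\rangle$ for all $y\in E$. This means that $(c,c^*)\in\partial g$. $\square$

## 4. Convergence of subdifferentials and slopes

We begin with the implications which need no compactness.

**Proposition 4.1.** *Let $f,f_k\in\Gamma_0(E)$. If $\partial f\subset\operatorname{Li}\partial f_k$, then $\partial f_k\xrightarrow{b\mu}\partial f$, $\partial f_k\xrightarrow{P.K.}\partial f$ and $s_{f_k}\xrightarrow{e}s_f$.*

*Proof.* Let $(a,a^*)\in\mathcal A_s(\{\partial f_k\})$, with $(a_k,a_k^*)\in\partial f_{j(k)}$ as in the definition. Given $(x,x^*)\in\partial f$, choose $(x_k,x_k^*)\in\partial f_k$ converging to $(x,x^*)$. By monotonicity and the boundedness of $\{a_k^*\}$,

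$$0\le\langle a_k^*-x_{j(k)}^*,a_k-x_{j(k)}\rangle=\langle a_k^*-x^*,a-x\rangle+o(1).$$

Since $a^*$ is a weak\* cluster point of $\{a_k^*\}$, we get $\langle a^*-x^*,a-x\rangle\ge0$. By Corollary 2.3, $\mathcal A_s(\{\partial f_k\})\subset\partial f$. Together with (1), this proves the first two convergences.

We check (2) and (3) for the slopes. Let $x_k\to x$ with $\ell:=\liminf_k s_{f_k}(x_k)<+\infty$. Along a subsequence there are $x_k^*\in\partial f_k(x_k)$ with $\|x_k^*\|_*\to\ell$. A weak\* cluster point $x^*$ of this subsequence satisfies $\|x^*\|_*\le\ell$ and $(x,x^*)\in\mathcal A_s(\{\partial f_k\})\subset\partial f$. So $s_f(x)\le\ell$, which is (2).

For (3) we may assume that $s_f(x)$ is finite. Take $x^*\in\partial f(x)$ of minimal norm and $(x_k,x_k^*)\in\partial f_k$ converging to $(x,x^*)$. Then $s_{f_k}(x_k)\le\|x_k^*\|_*\to s_f(x)$. $\square$

The converse implications use the following condition of [10, Section 7] on a sequence $\{f_k\}$ in $\Gamma_0(E)$.

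**Compactness Type Assumption (CTA).** Whenever $(x,x^*)\in E\times E^*$, $j:\mathbb N\to\mathbb N$ is increasing, and a bounded sequence $(b_k,b_k^*)\in\partial f_{j(k)}$ satisfies (5), some subsequence of $\{b_k\}$ converges in norm.

**Proposition 4.2.** *Let $f_k\in\Gamma_0(E)$ satisfy (CTA). Let $\mathcal U$ be a free ultrafilter for which an admissible sequence exists, and let $g$ be given by Lemma 3.1. Then*

$$\lim\nolimits_{\mathcal U}d\big((x,x^*),\partial f_k\big)=0\quad\text{for every }(x,x^*)\in\partial g.$$

*Proof.* Let $(x,x^*)\in\partial g$, and take $(b_k,b_k^*)\in\partial f_k$ from Lemma 2.2. By (CTA), each subsequence of $\{b_k\}$ has a convergent subsequence, so $\{b_k\}$ lies in a compact set. Hence $\{(b_k,b_k^*)\}$ is admissible, and its limit $(b,b^*)$ belongs to $\partial g$. By (5), (8) and the monotonicity of $\partial g$,

$$\lim\nolimits_{\mathcal U}\big(\|b_k-x\|^2+\|b_k^*-x^*\|_*^2\big)=-2\langle b^*-x^*,b-x\rangle\le0.\qquad\square$$

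We can now prove the main result. For separable $E$, the equivalence of (a), (b) and (c) is [10, Theorem 7.7].

**Theorem 4.3.** *Let $E$ be a Banach space, let $\{f_k\}$ be a sequence in $\Gamma_0(E)$ satisfying (CTA), and let $f\in\Gamma_0(E)$ be bounded below. The following are equivalent:*

(a) $\partial f_k\xrightarrow{b\mu}\partial f$;

(b) $\partial f_k\xrightarrow{P.K.}\partial f$;

(c) $s_{f_k}\xrightarrow{e}s_f$;

(d) $\partial f\subset\operatorname{Li}\partial f_k$.

*Proof.* By Proposition 4.1, (d) implies the other three statements, and (b) obviously implies (d). Assume (a) or (c), and fix a free ultrafilter $\mathcal U$. We claim that an admissible sequence exists and that the function $g$ of Lemma 3.1 satisfies $\partial f\subset\partial g$.

Under (a), each point of the nonempty set $\partial f=\mathcal A_i(\{\partial f_k\})$ is the limit of an admissible sequence. This proves the claim.

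Under (c), let $x$ be any point with $s_f(x)<+\infty$; such points exist. Take a sequence as in (3) and subgradients of minimal norm. After changing finitely many terms, we have $(x_k,x_k^*)\in\partial f_k$ with

$$x_k\to x,\qquad\limsup_{k\to\infty}\|x_k^*\|_*\le s_f(x).$$

This sequence is admissible, and its limit $(x,x^*)\in\partial g$ satisfies $\|x^*\|_*\le s_f(x)$. Hence $s_g\le s_f$. Conversely, each $(y,y^*)\in\partial g$ lies in $\operatorname{Ls}\partial f_k$ by Proposition 4.2, and therefore

$$(y,\|y^*\|_*)\in\operatorname{Ls}\operatorname{epi}s_{f_k}=\operatorname{epi}s_f .$$

Hence $s_f\le s_g$. Lemma 2.4 gives $\partial f=\partial g$, and the claim is proved.

Now let $(x,x^*)\in\partial f$. By the claim and Proposition 4.2, the numbers $d((x,x^*),\partial f_k)$ tend to $0$ along every free ultrafilter. Every infinite subset of $\mathbb N$ belongs to a free ultrafilter, so for each $\varepsilon>0$ only finitely many of these numbers exceed $\varepsilon$. This is (d). $\square$

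**Remark 4.4.** The lower bound on $f$ is used only in (c)$\Rightarrow$(d), through Lemma 2.4, and (CTA) is used only in Proposition 4.2. Neither hypothesis can be deleted from the theorem: see [10, Example 6.1] for the first and [10, Examples 6.2 and 6.4] for the second. In finite dimensions (CTA) always holds, so the theorem applies there to every sequence in $\Gamma_0(E)$ and every norm, provided that $f\in\Gamma_0(E)$ is bounded below.
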